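\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{Supp}}
\newcommand{\Sp}{\operatorname{Span}}
\newcommand{\Rerr}{R^*_{\mathrm{errors}}}
\newcommand{\Rera}{R^*_{\mathrm{erasures}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{List-Recovery of Arbitrary Linear Codes over Fixed Fields:\\
Average-Radius and Smoothed Lower Bounds}
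\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove lower bounds on the output list size $L$ of linear codes whose rate is $\eps$ below list-recovery capacity, when the field size $q$ and the input list size $\ell$ are fixed and $\eps$ tends to zero. In this regime, Doron, Mosheiff, Resch and Ribeiro showed that random linear codes achieve $L=O(1/\eps)$, from errors over all fields and from erasures over prime fields. They asked how small the hidden constant can be, whether the guarantee extends to average radius, and whether every linear code needs exponential lists for erasures in small characteristic.

We give two results that apply to \emph{every} linear code.
\begin{itemize}
\item For \emph{average-radius} list-recovery from a fixed fraction of errors, over any sufficiently large field, prime or not, we show that $L\ge q^{1-o(1)}/\eps$ whenever $(\log q)^{\omega(1)}\le \ell\le q^{o(1)}$. In characteristic two with $\ell=\sqrt q$, we show that $L\ge q^{\Omega(\log\log q)}/\eps$. Non-linear codes achieve $\ell/\eps$. Thus linearity costs a factor that persists as $\eps\to0$, and no polynomial in $q$ and $\ell$ bounds this factor.

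\item For list-recovery from a positive fraction of erasures, with $\ell$ a power of the characteristic, we show that adding $\Theta(1/\eps)$ \emph{random generators} to any linear code forces $L\ge 2^{\Omega(1/\eps)}$ with high probability. The number of added generators does not depend on the block length. This settles a smoothed form of the last question; the form without random generators remains open.
\end{itemize}
\end{abstract}

\section{Introduction}

In list-recovery, a decoder for a code $\cC\subseteq\F_q^n$ is handed a set $T_i$ of at most $\ell$ candidate symbols for each coordinate. It must find all codewords that fit the rectangle $T=T_1\times\cdots\times T_n$. Write $d(c,T)$ for the number of coordinates with $c_i\notin T_i$. The code is \emph{$(\rho,\ell,L)$-list-recoverable from errors} if, for each such $T$, at most $L$ codewords have $d(c,T)\le\rho n$. It is \emph{$(\rho,\ell,L)$-average-radius list-recoverable} if it meets the stronger requirement that any $L+1$ distinct codewords satisfy
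\[
\frac1{L+1}\sum_{j=1}^{L+1}d(c^{(j)},T)>\rho n .
\]
In the erasure model, up to $\alpha n$ of the sets $T_i$ may be all of $\F_q$. The code is \emph{$(\alpha,\ell,L)$-list-recoverable from erasures} if no such rectangle contains more than $L$ codewords.

The capacities of the two noise models are
\[
\Rerr=1-h_{q,\ell}(\rho)\qquad\text{and}\qquad \Rera=(1-\alpha)(1-\log_q\ell),
\]
where $h_{q,\ell}(\rho)=\rho\log_q\frac{q-\ell}{\rho}+(1-\rho)\log_q\frac{\ell}{1-\rho}$ and $\rho<1-\ell/q$. At rate $\eps$ below capacity, plain random codes have $L=O(\ell/\eps)$ in all three senses. This benchmark is called the \emph{Elias bound}, and the amount by which linear codes must exceed it is the \emph{price of linearity}.

Doron, Mosheiff, Resch and Ribeiro~\cite{DMRR25} studied this price for fixed $q$ and $\eps\to0$. Improving on the classical bound $q^{O(\ell/\eps)}$~\cite{ZP81}, they proved that random linear codes achieve $L\le C/\eps$ for errors over any field, and for erasures over prime fields with $\ell\ge2$. For errors at a fixed radius, their constant is $C=q^{\ell\cdot\operatorname{polylog}q}$. They left three problems:
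\begin{enumerate}
\item improve the dependence on $\ell$ and $q$, or prove lower bounds on it;
\item decide whether \emph{every} linear code needs $L\ge\ell^{\Omega(1/\eps)}$ for erasures when $q$ is a power of $\ell$;
\item extend the result for errors to average radius.
\end{enumerate}
We give a lower bound that limits any joint solution of the first and third problems, and we solve a smoothed version of the second.

\paragraph{Prior work.}
For arbitrary linear codes, Li and Shagrithaya~\cite{LS25}, following Chen and Zhang~\cite{CZ24}, proved $L\ge\ell^{\Omega(R/(1-R-\rho))}$ at rate $R$. Over a fixed field, $1-R-\rho$ stays bounded away from zero even at capacity. This bound is therefore a constant, and it falls below the Elias bound once $\eps$ is small. For average-radius list-decoding ($\ell=1$) of arbitrary codes, Guruswami and Narayanan~\cite{GN14} proved $L=\Omega(1/\sqrt\eps)$ in the binary case, and the recent preprint~\cite{Opt27} obtains $\Omega_{q,\rho}(1/\eps)$. These two bounds also hold for non-linear codes, so they give no price of linearity.

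More is known about \emph{random} linear codes. For list-recovery from errors, Resch and Yuan~\cite{RY24} proved a lower bound of about $(\log_q\binom q\ell-R)/\eps$, which is within the Elias bound. For average-radius list-decoding, Guruswami, Li and Singhal~\cite{GLS26} proved $L=O_{q,\rho}(1/\eps)$. Yuan and Zhu~\cite{YZ26} showed that the leading constant there grows like $q/\log q$ at radius $1-\kappa/q$, for fixed $\kappa>1$. Epelbaum, Leonov and Mosheiff~\cite{ELM26} showed that random linear codes miss the Elias bound for ordinary list-decoding when $q$ and $\rho$ vary with $\eps$. All of these lower bounds use the randomness of the code to supply codewords of a prescribed shape.

For erasures with $q$ a power of $\ell$, Guruswami et al.~\cite{GLM22} proved that random linear codes need $L\ge\ell^{\Omega(1/\eps)}$, again by a second-moment argument over the whole code. Guruswami~\cite{Gur03} separated all linear codes from non-linear ones for list-decoding from erasures, in the different regime $\alpha\to1$.

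\subsection{Our Contribution}

\paragraph{Average-radius list-recovery from errors.}
Our main result is that linear codes pay a large multiplicative price however small $\eps$ is.

\begin{theorem}[average-radius list-recovery; see Theorem~\ref{thm:errors}]\label{thm:errors-intro}
Fix $\rho\in(0,1)$ and $a\ge3$. Let $q$ be a sufficiently large prime power, let $2\le\ell\le\sqrt q$ and $0<\eps\le1/\log q$, and let $n$ be large enough. If a linear code $\cC\le\F_q^n$ of rate at least $\Rerr-\eps$ is $(\rho,\ell,L)$-average-radius list-recoverable, then
\[
L\ \ge\ \frac1\eps\cdot
\begin{cases}
q^{1-2/a} & \text{if $(\log q)^a\le\ell\le q^{1/a}$,}\\
2^{\Omega_\rho(\ell)} & \text{if $q\ge\ell^\ell$ and $\ell$ is sufficiently large,}\\
q^{\Omega_\rho(1)} & \text{if $\ell$ is a power of the characteristic,}\\
q^{\Omega(\log\log q)} & \text{if $q=\ell^2$ is a power of $2$.}
\end{cases}
\]
\end{theorem}

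The first two cases hold over all large fields, including prime fields. To our knowledge, this is the first separation between the best linear and non-linear codes for list-recovery from errors, in either sense, that persists as $\eps\to0$ over a fixed field.

In particular, an average-radius version of the theorem of~\cite{DMRR25} cannot have a constant that is polynomial in $q$ and $\ell$. This remains true if the random linear code is replaced by any other linear code. Already for $\ell=2$ in characteristic two, linear codes need $q^{\Omega(1)}/\eps$ where non-linear codes achieve $2/\eps$.

\paragraph{List-recovery from erasures in small characteristic.}
Our second result shows that the lower bound of~\cite{GLM22} needs only a constant number of the generators to be random. An adversary may choose all the others in advance.

\begin{theorem}[smoothed list-recovery from erasures; see Theorem~\ref{thm:erasures}]\label{thm:erasures-intro}
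Let $\F_\ell$ be a proper subfield of $\F_q$ and let $\alpha\in(0,1)$. There is $c=c(\alpha,q)>0$ such that the following holds for all small enough $\eps$ and all $1\le r\le c/\eps$. Let $\cC\le\F_q^n$ be any linear code of rate at least $\Rera-\eps$, and let $g_1,\dots,g_r\in\F_q^n$ be independent and uniform. With probability $1-e^{-\Omega(n)}$, the code $\cC+\Sp(g_1,\dots,g_r)$ is not $(\alpha,\ell,L)$-list-recoverable from erasures for any $L<\ell^r$.
\end{theorem}

So even if a linear code with subexponential lists exists, almost every extension of it by $\lfloor c/\eps\rfloor$ dimensions has exponential lists.

\begin{remark}[on the scope of the results]
Theorem~\ref{thm:errors-intro} does not give a lower bound for ordinary list-recovery. Theorem~\ref{thm:erasures-intro} does not resolve the second problem of~\cite{DMRR25} as posed. Its number of generators cannot be reduced to $o(1/\eps)$, keeping exponential lists, without resolving that problem, because each generator increases the list size by a factor of at most $q$. The same is true of removing the hypothesis $\alpha>0$; see Remark~\ref{rem:zero}.
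\end{remark}

\subsection{Technical Overview}

\paragraph{Errors.}
As in~\cite{GN14,YZ26}, our bad list has two parts. A set $S$ of codewords lies at average distance $(\rho-\gamma)n$ from a rectangle $T$. This slack pays for about $\gamma|S|/\eps$ further codewords at distance $(\rho+O(\eps))n$. The product construction of~\cite{CZ24,LS25} gives a large $S$ in any linear code. The difficulty is the second part. Averaging finds many codewords near \emph{some} rectangle, but the rectangles that fit $S$ are exponentially rare, and an arbitrary code need not look random near them.

We resolve this with a covering lemma that transfers a count from erasures to errors. Fix a rectangle $A$ and sample two independent noisy points $y$ and $e$ of $A$, with low noise in $y$ and noise about $\rho$ in $e$. If $e-y$ is a codeword, then it lies at distance about $\rho n$ from $T=A-y$. The difference $e-y$ is distributed exactly as the difference of two uniform points of a \emph{partially erased} copy of $A$. By Cauchy--Schwarz, it therefore belongs to any linear code at least as often as a uniform word does.

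Conditioning on this rare event may move the noise level of $e$ by much more than $\eps$. However, the law of $e-y$ depends only on the total noise. We can shift noise between $y$ and $e$ at no cost until $e$ has exactly the level we need. The resulting translate $A-y$ still fits $S$, provided that the elements of $S$ are \emph{almost-periods} of $A$. It remains to find many almost-periods in the code.

\paragraph{Erasures.}
We take the input lists to be a fixed subgroup. We want a single erasure pattern whose rectangle meets all $r$ cosets $g_k+\cC$. The second moment for this event counts dual words that vanish on two independent patterns. It can be huge, because the dual of an arbitrary code may have large subspaces of small support. If $\cC$ has small lists, however, such subspaces have dimension $O(\eps n)$, so $O(\eps n)$ additional erasures remove them. After this repair, the second moment shows that an $\exp(-2^{-\Omega(1/\eps)}n)$ fraction of all tuples is covered. Concentration of measure then covers almost all tuples, at the cost of another $O(\eps n)$ erasures.

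\subsection{Open Problems}

\begin{itemize}
\item Can the random generators be removed from Theorem~\ref{thm:erasures-intro}?
\item For fixed $\ell$ and growing primes $q$, the factor multiplying $1/\eps$ in our bound does not grow. Does every linear code need $q^{\Omega(1)}/\eps$ for average radius there too?
\item In characteristic two with $\ell=\sqrt q$, is $q^{\Theta(\log\log q)}/\eps$ the average-radius list size of the best linear codes?
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

Throughout, $q=p^t$ with $p$ prime, $\lambda=\log_q\ell$, and $\log$ has base $2$. We write $x\sim X$ for a uniform sample from $X$. The support $\supp(Z)$ of a set of words is the set of coordinates at which some word of $Z$ is nonzero. A \emph{rectangle of side $\ell$} is a product $A=A_1\times\cdots\times A_n$ with all $|A_i|=\ell$. For $Y\subseteq[n]$, we let $A[Y]$ be the rectangle obtained by replacing $A_i$ with $\F_q$ for every $i\in Y$. All parameters other than $n$ are fixed before $n$ grows.

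\subsection{List-Recovery Balls}

Let $A$ be a rectangle of side $\ell$. By the usual estimate for binomial coefficients,
\begin{equation}\label{eq:sphere}
|\{x:d(x,A)=k\}|=\binom nk(q-\ell)^k\ell^{n-k}\ \ge\ \frac{q^{n h_{q,\ell}(k/n)}}{n+1}.
\end{equation}
Since the binary entropy function is at most $1$, we also have
\begin{equation}\label{eq:h}
h_{q,\ell}(\rho)\le\rho+(1-\rho)\lambda+\frac1{\log q}.
\end{equation}

We recall why plain random codes of rate $\Rerr-\eps$ achieve average-radius list size $\lfloor\ell/\eps\rfloor$. The $(L+1)$-tuples with average distance at most $\rho n$ from $A$ form a list-recovery ball of length $(L+1)n$, so there are at most $q^{(L+1)nh_{q,\ell}(\rho)}$ of them. The expected number of violations is thus at most $q^{\ell n-\eps(L+1)n}$, which tends to zero when $L+1>\ell/\eps$.

\subsection{Concentration Bounds}

The first bound below is Chebyshev's inequality. The second follows from McDiarmid's inequality~\cite{McD89}, applied to the distance from $X$.

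\begin{proposition}\label{prop:cheb}
A sum of at most $n$ independent $[0,1]$-valued random variables is within $\sqrt n$ of its mean with probability at least $3/4$.
\end{proposition}

\begin{proposition}\label{prop:blowup}
Let $\Sigma$ be a finite set. If $X,X'\subseteq\Sigma^n$ are at Hamming distance at least $\delta n$, then the product of their densities is at most $e^{-\delta^2n}$.
\end{proposition}

\subsection{Almost-Periods}

\begin{definition}[shift cost]
For a nonempty $I\subseteq\F_q$ and $u\in\F_q$, let $\|u\|_I=\Pr_{x\sim I}[x+u\notin I]$. For a rectangle $A$ and $s\in\F_q^n$, let $\|s\|_A=\frac1n\sum_i\|s_i\|_{A_i}$.
\end{definition}

We informally call $s$ an almost-period of $A$ when $\|s\|_A$ is small. To construct examples, fix a basis of $\F_q$ over $\F_p$. Label each field element by the integer whose base-$p$ digits are its coordinates, and let $I_k$ be the set of elements with labels $0,\dots,k-1$. If $k$ is a power of $p$, then $I_k$ is an additive subgroup.

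\begin{claim}\label{claim:digits}
For $1\le k,\ell\le q$ and $u\in I_k$, we have $\|u\|_{I_\ell}\le2(k-1)/\ell$.
\end{claim}

\begin{proof}
Let $u\ne0$ have leading digit $a$ in position $j$, so that $ap^j\le k-1$. The set $I_\ell$ consists of full cosets of $I_{p^{j+1}}$, which are preserved by adding $u$, and possibly an initial segment of one more coset. That last coset splits into cosets $Q_0,\dots,Q_{p-1}$ of $I_{p^j}$, and adding $u$ maps $Q_i$ to $Q_{(i+a)\bmod p}$. The segment consists of $Q_0,\dots,Q_{g-1}$ and part of $Q_g$, for some $g$. Only its points in sets $Q_i$ with $g-a\le i\le g$ can leave $I_\ell$, and there are at most $(a+1)p^j\le2(k-1)$ of them.
\end{proof}

\section{Average-Radius List-Recovery from Errors}

We first prove the covering lemma and use it to turn almost-periods into bad lists. We then construct almost-periods in an arbitrary linear code.

\subsection{Codewords Near a Prescribed Rectangle}

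The two hypotheses of the next lemma say that the rate exceeds the capacity for an $\omega$ fraction of errors, and also the capacity for a somewhat larger fraction of erasures.

\begin{lemma}\label{lem:cover}
Let $1\le\ell<q$, $\omega\in(0,1-\ell/q)$ and $\sigma\in(0,1)$, and suppose that
\[
R>1-h_{q,\ell}(\omega)\qquad\text{and}\qquad R>(1-\sigma)(1-\omega)(1-\lambda).
\]
Let $n$ be large enough. For every linear code $\cC\le\F_q^n$ of rate at least $R$, every rectangle $A$ of side $\ell$, and every nonempty $S\subseteq\F_q^n$, there is a translate $T=A-y$ such that
\begin{enumerate}
\item $\E_{s\sim S}d(s,T)\le\left(\E_{s\sim S}\|s\|_A+\sigma\right)n+O(\sqrt n)$, and
\item at least $q^{\Omega(n)}$ codewords $c\in\cC$ satisfy $d(c,T)\le\omega n+O(\sqrt n)$.
\end{enumerate}
The implied constants and the threshold on $n$ depend only on $q,\ell,\omega,\sigma$ and $R$.
\end{lemma}

\begin{proof}
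For $x\in\F_q$ let $w_i(x)=\Pr_{s\sim S}[x+s_i\notin A_i]$, and let $\bar w_i=\E_{x\sim A_i}w_i(x)$. Then
\begin{equation}\label{eq:w}
\E_{s\sim S}d(s,A-y)=\sum_iw_i(y_i)\qquad\text{and}\qquad n\E_{s\sim S}\|s\|_A=\sum_i\bar w_i .
\end{equation}

\smallskip\noindent\emph{A family of experiments.}
Put $b=1-(1-\sigma)(1-\omega)$. For $\theta\in[0,b]$, define $\bar\theta\in[0,b]$ by $(1-\theta)(1-\bar\theta)=1-b$. The map $\theta\mapsto\bar\theta$ is decreasing and Lipschitz. It sends $\omega$ to $\sigma$ and $b$ to $0$.

In experiment $\theta$ we sample $y,e\in\F_q^n$, with all $2n$ entries independent. Each $e_i$ is declared \emph{free} with probability $\theta$, and each $y_i$ with probability $\bar\theta$. A free entry is uniform in $\F_q$, and any other entry is uniform in $A_i$. Let $Y$ be the set of $i$ for which $y_i$ or $e_i$ is free, and let $c=e-y$. Note that $d(c,A-y)=d(e,A)$. We call
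\[
\Gamma=\left(Y,\ (y_i)_{i\notin Y},\ c\right)
\]
the \emph{record} of the experiment.

Each $i$ belongs to $Y$ with probability $b$. If $i\in Y$, then $c_i$ is uniform, whichever of the two entries are free. This has two consequences. First, the distribution of $\Gamma$ does not depend on $\theta$. Second, given $\Gamma$, the pairs $(y_i,e_i)$ with $i\in Y$ are independent, and each is distributed as follows:
\begin{itemize}
\item with probability $\theta(1-\bar\theta)/b$, only $e_i$ is free, $y_i\sim A_i$ and $e_i=y_i+c_i$;
\item with probability $\bar\theta(1-\theta)/b$, only $y_i$ is free, $e_i\sim A_i$ and $y_i=e_i-c_i$;
\item with probability $\theta\bar\theta/b$, both are free, $e_i\sim\F_q$ and $y_i=e_i-c_i$.
\end{itemize}

\smallskip\noindent\emph{Many records contain a codeword.}
Let $\cE$ be the set of records satisfying
\[
c\in\cC,\qquad \bigl||Y|-bn\bigr|\le\sqrt n,\qquad \sum_{i\notin Y}w_i(y_i)\le\sum_{i\notin Y}\bar w_i+\sqrt n .
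\]
Fix $Y$, and let $u,u'\sim A[Y]$ be independent. Given $Y$, the pair $((y_i)_{i\notin Y},c)$ has the same distribution as $((u_i)_{i\notin Y},u'-u)$. Let $G$ be the set of points of $A[Y]$ that satisfy the third condition above. By Proposition~\ref{prop:cheb}, $\Pr[u\in G]\ge3/4$. Summing over the cosets $Q$ of $\cC$ and using Cauchy--Schwarz,
\[
\Pr[u\in G,\ u'-u\in\cC]\ \ge\ \sum_Q\Pr[u\in G\cap Q]^2\ \ge\ (3/4)^2\,q^{-(1-R)n}.
\]
The condition on $|Y|$ holds with probability at least $3/4$. Hence $\Pr[\Gamma\in\cE]\ge(3/4)^3q^{-(1-R)n}$.

\smallskip\noindent\emph{Choosing the experiment.}
In experiment $\theta$, the expectation of $d(e,A)$ given $\Gamma$ is
\[
F_\Gamma(\theta)=\frac\theta b\sum_{i\in Y}\Bigl((1-\bar\theta)\|c_i\|_{A_i}+\bar\theta\,(1-\ell/q)\Bigr)\ \le\ \frac{\theta|Y|}{b}.
\]
This function vanishes at $0$, and it changes by $O(1)$ between consecutive points of the grid $\{0,b/n,2b/n,\dots,b\}$. Call $\Gamma\in\cE$ \emph{tunable} if $F_\Gamma(\theta)\ge\omega n$ at some grid point, and assign to it the first such point. To every other $\Gamma\in\cE$ assign $\theta=b$.

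In the tunable case, $\omega n\le F_\Gamma(\theta)\le\omega n+O(1)$. It follows that $\theta\ge\omega-O(n^{-1/2})$, and so $\bar\theta\le\sigma+O(n^{-1/2})$. In the other case, $F_\Gamma(\theta)<\omega n$ and $\bar\theta=0$.

By pigeonhole, there is a subset $\cE'\subseteq\cE$ of probability $\Omega(q^{-(1-R)n}/n)$ whose records are all assigned the same $\theta$, and are either all tunable or all not. From now on we run the experiment with this $\theta$. This choice does not affect the probability of $\cE'$.

Given $\Gamma$, each $i\in Y$ has $\E[w_i(y_i)\mid\Gamma]\le\bar w_i+\bar\theta/b$. By Proposition~\ref{prop:cheb}, with conditional probability at least $1/2$ we have both
\[
|d(e,A)-F_\Gamma(\theta)|\le\sqrt n\qquad\text{and}\qquad\sum_{i\in Y}w_i(y_i)\le\sum_{i\in Y}\bar w_i+\frac{\bar\theta|Y|}b+\sqrt n .
\]
Let $\mathcal F$ be the event that $\Gamma\in\cE'$ and both inequalities hold. Then
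\begin{equation}\label{eq:F}
\Pr[\mathcal F]\ge q^{-(1-R)n-o(n)}.
\end{equation}
On $\mathcal F$, the translate $A-y$ satisfies the first conclusion by~\eqref{eq:w}. Moreover, $c$ is a codeword with $d(c,A-y)\le\omega n+O(\sqrt n)$.

\smallskip\noindent\emph{Counting.}
Let $M$ be the largest number of distinct codewords $c$ that occur together with a single $y$ in outcomes of $\mathcal F$. It remains to show that $M\ge q^{\Omega(n)}$.

Suppose first that the records are tunable, so that $d(e,A)=\omega n\pm O(\sqrt n)$ on $\mathcal F$. The word $e$ is independent of $y$, and its probability depends only on $d(e,A)$. By~\eqref{eq:sphere}, each relevant value of $e$ has probability at most $q^{-nh_{q,\ell}(\omega)+o(n)}$. Therefore $\Pr[\mathcal F]\le Mq^{-nh_{q,\ell}(\omega)+o(n)}$. Comparing with~\eqref{eq:F} and using the first hypothesis on $R$ gives $M\ge q^{\Omega(n)}$.

Otherwise $\bar\theta=0$. Given $Y$ and $y$, the word $e$ is then uniform in $A[Y]$. On $\mathcal F$, this rectangle has size $q^{n-(1-b)(1-\lambda)n\pm o(n)}$. Therefore $\Pr[\mathcal F]\le Mq^{-n+(1-b)(1-\lambda)n+o(n)}$, and the second hypothesis gives $M\ge q^{\Omega(n)}$.
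\end{proof}

For the rest of this section, fix $\rho\in(0,1)$, let $2\le\ell\le\sqrt q$ and $0<\eps\le1/\log q$, and put
\[
R=1-h_{q,\ell}(\rho)-\eps,\qquad\sigma=\frac4{(1-\rho)\log q}.
\]
We assume that $q$ is large in terms of $\rho$; in particular, $\sigma\le\rho/4$. We let $\cC\le\F_q^n$ be any linear code of rate at least $R$, with $n$ large.

\begin{lemma}\label{lem:amplify}
Fix $\gamma>0$ and an integer $N\ge1$. Suppose that $S\subseteq\cC$ has size $N$, and that some rectangle $A$ of side $\ell$ satisfies $\|s\|_A\le\rho-\sigma-\gamma$ for all $s\in S$. If $n$ is large enough and $\cC$ is $(\rho,\ell,L)$-average-radius list-recoverable, then
\[
L+1>\frac{\gamma N}{6\eps}.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:cover} with $\omega=\rho+4\eps$. For large $q$ we have $\omega\le(1+\rho)/2<1-\ell/q$, and
\[
h_{q,\ell}'(x)=\log_q\frac{(q-\ell)(1-x)}{\ell x}\ge\frac13\qquad\text{for }\rho\le x\le\omega .
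\]
Thus $h_{q,\ell}(\omega)>h_{q,\ell}(\rho)+\eps$, which is the first hypothesis. For the second, use $1-\lambda\ge1/2$, $1-\omega\ge(1-\rho)/2$ and~\eqref{eq:h} to get
\[
(1-\sigma)(1-\omega)(1-\lambda)\le(1-\rho)(1-\lambda)-2\eps-\frac1{\log q}<R .
\]
We obtain a rectangle $T$ of side $\ell$ from which $S$ has average distance at most $(\rho-5\gamma/6)n$. In addition, $q^{\Omega(n)}$ codewords lie within distance $(\rho+5\eps)n$ of $T$.

Suppose that $L+1\le\gamma N/(6\eps)$. If $L+1\le N$, then the $L+1$ elements of $S$ closest to $T$ have average distance at most $\rho n$. Otherwise, complete $S$ to a list of $L+1$ distinct codewords, using codewords within distance $(\rho+5\eps)n$ of $T$. Summing over this list,
\[
\sum_c\bigl(d(c,T)-\rho n\bigr)\le-\tfrac56\gamma Nn+5\eps(L+1)n\le0 .
\]
In both cases, average-radius list-recoverability is violated.
\end{proof}

\subsection{Almost-Periods in Arbitrary Linear Codes}

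Our first construction is the product set of~\cite{CZ24,LS25}, with coefficients chosen by Claim~\ref{claim:digits}.

\begin{lemma}\label{lem:product}
Let $\sigma\le\gamma\le\rho/4$. Put $k=\ell$ if $\ell$ is a power of $p$, and $k=\lfloor\gamma\ell\rfloor+1$ otherwise. Put
\[
m=\left\lfloor\frac{1-\rho}{(1-\rho)\lambda+5\gamma}\right\rfloor .
\]
There are a rectangle $A$ of side $\ell$ and a set $S\subseteq\cC$ of size $k^m$ with $\|s\|_A\le\rho-2\gamma$ for all $s\in S$.
\end{lemma}

\begin{proof}
By the choice of $m$, there are disjoint sets $E,J_1,\dots,J_m\subseteq[n]$ with
\[
|E|=\lfloor(\rho-4\gamma)n\rfloor\qquad\text{and}\qquad|J_j|=\lfloor((1-\rho)\lambda+5\gamma)n\rfloor .
\]
By~\eqref{eq:h} and $\gamma\ge4/\log q$, we have $1-R\le\rho+(1-\rho)\lambda+\gamma/2$. The codewords supported on $E\cup J_j$ therefore form a space of dimension at least $\gamma n/2-2$. Choose linearly independent codewords $v^{(1)},\dots,v^{(m)}$, one from each of these spaces, and let
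\[
S=\Bigl\{\sum_{j=1}^mu_jv^{(j)}:u_1,\dots,u_m\in I_k\Bigr\}.
\]
If $i\in J_j$ and $v^{(j)}_i\ne0$, set $A_i=v^{(j)}_iI_\ell$. For all other $i$, set $A_i=I_\ell$.

Let $s\in S$ and $i\notin E$. Either $s_i=0$, or $\|s_i\|_{A_i}=\|u\|_{I_\ell}$ for some $u\in I_k$. This cost is zero if $\ell$ is a power of $p$, and otherwise it is at most $2\gamma$ by Claim~\ref{claim:digits}. Hence $\|s\|_A\le|E|/n+2\gamma\le\rho-2\gamma$.
\end{proof}

In characteristic two we can iterate this construction, enlarging the input lists by one dimension in each round. Codewords of later rounds may use the dimensions that are already present. They therefore need shorter blocks, and the total number of codewords is a harmonic sum.

\begin{lemma}\label{lem:harmonic}
Suppose that $q=\ell^2=2^t$. There are a rectangle $A$ of side $\ell$ and a set $S\subseteq\cC$ with $\|s\|_A\le\rho-2\sigma$ for all $s\in S$, where $|S|$ does not depend on $n$ and $|S|\ge q^{\frac12\ln t-O_\rho(1)}$.
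\end{lemma}

\begin{proof}
All spans and dimensions in this proof are over $\F_2$. Fix a set $E$ of $\lfloor(\rho-2\sigma)n\rfloor$ coordinates, and let $n'=n-|E|\le(1-\rho+3\sigma)n$. Put $\kappa=8/(1-\rho)^2$; we may assume that $t/2\ge\kappa$. By~\eqref{eq:h},
\[
\dim\cC\ \ge\ \bigl((1-\rho)t/2-2\bigr)n\ \ge\ (t/2-\kappa)n' .
\]

We proceed in rounds $a=0,1,\dots,t/2-1$. At the start of round $a$, each $i\notin E$ has a subspace $A_i\subseteq\F_q$ of dimension $a$, which contains the $i$-th symbol of every codeword chosen so far. Let
\[
m_a=\left\lfloor\frac{t/2}{t/2-a+\kappa+1}\right\rfloor .
\]
If $m_a\ge1$, take $m_a$ disjoint blocks of $\lfloor n'/m_a\rfloor$ coordinates outside $E$. For each block $J$, the codewords with $c_i\in A_i$ for all $i\notin E\cup J$ form a space of dimension at least
\[
(t/2-\kappa)n'-(t-a)(n'-|J|)\ \ge\ \Bigl(\frac{t/2}{m_a}-(t/2-a+\kappa)\Bigr)n'-t\ \ge\ n'-t .
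\]
Since $n$ is large, we can choose a codeword in this space outside the span of all earlier choices. Do so for each block. At each $i\notin E$, at most one codeword of this round has a symbol outside $A_i$. End the round by enlarging every $A_i$ to dimension $a+1$, including that symbol if there is one.

After the last round, $|A_i|=\ell$ for all $i\notin E$. Choose arbitrary sets $A_i$ of size $\ell$ for $i\in E$, and let $S$ be the span of the chosen codewords. Each $s\in S$ has $s_i+A_i=A_i$ for $i\notin E$, so $\|s\|_A\le\rho-2\sigma$. Finally,
\[
\dim S=\sum_am_a\ \ge\ \sum_{g=1}^{t/2}\frac{t/2}{g+\kappa+1}-\frac t2=\frac t2\ln t-O_\rho(t).\qedhere
\]
\end{proof}

\subsection{The Average-Radius Lower Bound}

\begin{theorem}[average-radius list-recovery]\label{thm:errors}
Fix $\rho\in(0,1)$ and $a\ge3$, and let $q$ be a prime power that is large enough in terms of $\rho$ and $a$. Let $2\le\ell\le\sqrt q$ and $0<\eps\le1/\log q$, and let $n$ be large enough in terms of all these parameters. If a linear code $\cC\le\F_q^n$ of rate at least $1-h_{q,\ell}(\rho)-\eps$ is $(\rho,\ell,L)$-average-radius list-recoverable, then $L\ge\Lambda/\eps$, where:
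\begin{enumerate}
\item if $(\log q)^a\le\ell\le q^{1/a}$, we can take $\Lambda=q^{1-2/a}$;
\item if $q\ge\ell^\ell$ and $\ell$ is large enough in terms of $\rho$, we can take $\Lambda=2^{(1-\rho)\ell/7}$;
\item if $\ell$ is a power of $p$, we can take $\Lambda=q^{(1-\rho)^2/50}$;
\item if $q=\ell^2$ is a power of $2$, we can take $\Lambda=q^{\frac12\ln\ln q-O_\rho(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\gamma\ge\sigma$, the set $S$ of Lemma~\ref{lem:product} satisfies the hypothesis of Lemma~\ref{lem:amplify}. So does the set of Lemma~\ref{lem:harmonic}, with $\gamma=\sigma$. In either case,
\begin{equation}\label{eq:final}
\eps L\ge\gamma|S|/6-1 .
\end{equation}
The fourth item follows at once, because $\sigma\ge4/\log q$.

For the first and third items, use Lemma~\ref{lem:product} with $\gamma=\sigma$. Then
\[
m=\left\lfloor\frac{\log q}{\log\ell+20/(1-\rho)^2}\right\rfloor .
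\]
In the first item, $k\ge\gamma\ell\ge\ell^{1-1/a}$, and $m\log\ell\ge(1-1/a-o(1))\log q$ as $q\to\infty$. Thus $|S|\ge q^{(1-1/a)^2-o(1)}$, and $(1-1/a)^2>1-2/a$. In the third item, the fraction defining $m$ is at least $1$, so rounding down loses at most a factor of $2$. As $\log\ell\ge1$, we get $|S|=\ell^m\ge q^{(1-\rho)^2/42}$. In both cases~\eqref{eq:final} gives the claim for large $q$.

For the second item, take $\gamma=1/\ell$. Since $\log q\ge\ell\log\ell$, we have $\lambda\le1/\ell$, and also $\sigma\le\gamma\le\rho/4$ when $\ell$ is large. Then $k\ge2$ and $m\ge\lfloor(1-\rho)\ell/6\rfloor$, and~\eqref{eq:final} again gives the claim.
\end{proof}

\section{Smoothed List-Recovery from Erasures in Small Characteristic}

In this section, subspaces and dimensions are over $\F_p$ unless stated otherwise. For a subspace $Z\subseteq\F_q^n$ and a set $Y\subseteq[n]$, let $Z(Y)$ be the subspace of words of $Z$ that vanish on $Y$.

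\subsection{Spread Subspaces}

Call $Z$ \emph{$K$-spread} if $|\supp(Z')|\ge K\dim Z'$ for every subspace $Z'\subseteq Z$. The next two lemmas are versions of the strength decomposition and the sampling bound used for matroids by Karger~\cite{Kar98} and for code sparsification by Khanna, Putterman and Sudan~\cite{KPS24}. We prove them in the form we need.

\begin{lemma}\label{lem:decompose}
For every subspace $Z$ and every $K>0$, there are a subspace $Z^*\subseteq Z$ and a set $J\subseteq[n]$ such that $|\supp(Z^*)|\le K\dim Z$, $|J|\le\dim Z^*$, and $Z(J)$ is $K$-spread.
\end{lemma}

\begin{proof}
Let $Z^*$ maximize $K\dim Z^*-|\supp(Z^*)|$ among the subspaces of $Z$. Comparing with the zero subspace gives the bound on its support. Greedily choose a set $J$ of at most $\dim Z^*$ coordinates with $Z^*(J)=\{0\}$. Any subspace $Z'\subseteq Z(J)$ meets $Z^*$ trivially. Comparing $Z^*$ with $Z^*\oplus Z'$ now gives
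\[
K\dim Z'\le|\supp(Z^*\oplus Z')|-|\supp(Z^*)|\le|\supp(Z')| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sample}
Let $Z$ be $K$-spread, and let $Y$ contain each coordinate independently with probability $\beta<1$. For every $w\ge1$,
\[
\E\bigl[w^{\dim Z(Y)}\bigr]\le\bigl(1+(w-1)(1-\beta)^K\bigr)^{\dim Z}.
\]
\end{lemma}

\begin{proof}
Give each coordinate an independent exponential clock of rate $1$. Let $Y_u$ be the set of coordinates whose clocks have rung by time $u$. At time $u_0=\ln\frac1{1-\beta}$, this set is distributed as $Y$. Put
\[
d_u=\dim Z(Y_u)\qquad\text{and}\qquad f(u)=1+(w-1)e^{-K(u_0-u)},
\]
so that $f\ge1$ and $f'=K(f-1)$.

The support of $Z(Y_u)$ consists of at least $Kd_u$ coordinates, none of whose clocks has rung. When one of these rings, the dimension drops by at least one. Therefore
\[
\frac{\mathrm d}{\mathrm du}\E\bigl[f(u)^{d_u}\bigr]\le\E\bigl[d_uf^{d_u-1}\cdot K(f-1)-Kd_u\,(f^{d_u}-f^{d_u-1})\bigr]=0 .
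\]
Comparing the times $u=u_0$ and $u=0$ proves the lemma.
\end{proof}

\subsection{Exponential Lists from Random Generators}

We now show that almost all $r$-tuples of cosets of the code meet a common rectangle, unless the code already has large lists. For $\ell=1$, this is an almost-everywhere bound on the generalized covering radius of~\cite{EFS21}. The use of a second moment over the dual code to obtain partial covering is in the spirit of Navon and Samorodnitsky~\cite{NS09}.

\begin{theorem}[smoothed list-recovery from erasures]\label{thm:erasures}
Let $q=p^t$ and $\ell=p^j$ with $0\le j<t$, and let $\alpha\in(0,1)$. Let $\eps>0$ be small enough in terms of $\alpha$ and $q$, and let $r$ be a positive integer with
\[
r\le\frac{1-\alpha}{20t^2\eps}\cdot\log_p\frac1{1-\alpha/2}.
\]
Let $\cC\le\F_q^n$ be any $\F_q$-linear code of rate at least $(1-\alpha)(1-\log_q\ell)-\eps$. Let $\cC'$ be the $\F_q$-span of $\cC$ and $r$ independent uniform words $g_1,\dots,g_r$. With probability $1-e^{-\Omega_{\alpha,q,\eps}(n)}$, the code $\cC'$ is not $(\alpha,\ell,L)$-list-recoverable from erasures for any $L<p^r$. If $\F_\ell$ is a subfield of $\F_q$, the same holds for any $L<\ell^r$.
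\end{theorem}

\begin{proof}
Let $I\subseteq\F_q$ be an additive subgroup of size $\ell$, with $I=\F_\ell$ in the subfield case, and let $A=I^n$. We may assume that
\begin{equation}\label{eq:good}
|\cC\cap A[Y]|<q^r\qquad\text{whenever }|Y|\le\alpha n,
\end{equation}
since otherwise $\cC$ itself contains the required list. Set
\[
\delta=2t\eps,\qquad\beta=\alpha-3\delta,\qquad K=\frac{1-\alpha}{5t\delta},\qquad\tau=(1-\alpha/2)^{K/2}.
\]
The hypothesis on $r$ says exactly that $p^r\le1/\tau$. Since $\tau$ is exponentially small in $1/\eps$, we may assume that $\beta\ge\alpha/2$ and $t\tau\le\delta^2/2$.

\smallskip\noindent\emph{The dual space.}
Take orthogonal complements with respect to the pairing $\operatorname{Tr}_{\F_q/\F_p}(\sum_ix_iz_i)$, and let $D=(\cC+A)^\perp$. Then $D(Y)=(\cC+A[Y])^\perp$. We have
\[
\dim A[Y]=tn-(t-j)(n-|Y|)\qquad\text{and}\qquad\dim\cC\ge(1-\alpha)(t-j)n-\eps tn .
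\]
Together with~\eqref{eq:good}, this shows that for $|Y|\le\alpha n$ and large $n$,
\begin{equation}\label{eq:dual}
\dim D(Y)\ \le\ (t-j)(\alpha n-|Y|)+\eps tn+tr\ \le\ t(\lfloor\alpha n\rfloor-|Y|)+\delta n .
\end{equation}

\smallskip\noindent\emph{Repairing an erasure pattern.}
Call $X\subseteq[n]$ \emph{typical} if $\bigl||X|-\beta n\bigr|\le\delta n$. For typical $X$, inequality~\eqref{eq:dual} gives $\dim D(X)\le5t\delta n$. Apply Lemma~\ref{lem:decompose} to $D(X)$. The resulting $Z^*$ has support of size at most $5t\delta Kn=(1-\alpha)n$, so it vanishes on some set of $\lfloor\alpha n\rfloor$ coordinates. Applying~\eqref{eq:dual} to that set gives $|J|\le\dim Z^*\le\delta n$. Thus $\widehat X=X\cup J$ satisfies
\[
|\widehat X|\le(\alpha-\delta)n,\qquad\text{and $D(\widehat X)$ is $K$-spread.}
\]
Fix one such $\widehat X$ for each typical $X$.

\smallskip\noindent\emph{The second moment.}
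Let $X$ contain each coordinate independently with probability $\beta$, conditioned on being typical. For large $n$, the conditioning event has probability at least $1/2$. Let $\nu$ be the distribution of a uniform element of $U^r$, where $U=\cC+A[\widehat X]$.

Let $X',U'$ be an independent copy of $X,U$. Given $U$ and $U'$, uniform elements of $U^r$ and $(U')^r$ coincide with probability
\[
\frac{|U\cap U'|^r}{|U|^r|U'|^r}=|U+U'|^{-r}=q^{-nr}\,|D(\widehat X\cup\widehat{X'})|^r\ \le\ q^{-nr}\,|D(\widehat X\cup X')|^r .
\]
Fix $X$ and drop the conditioning on $X'$, which costs a factor of at most $2$. Apply Lemma~\ref{lem:sample} to $D(\widehat X)$ with $w=p^r$. Since $p^r(1-\beta)^K\le\tau$, the collision probability of $\nu$ is at most
\[
2q^{-nr}(1+\tau)^{tn}\le2q^{-nr}e^{\delta^2n/2}.
\]
Hence the set $\mathcal U$ of tuples that have positive probability under $\nu$ has density at least $\frac12e^{-\delta^2n/2}$.

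\smallskip\noindent\emph{From some tuples to almost all.}
View $r$-tuples of words as strings of length $n$ over the alphabet $\F_q^r$. By Proposition~\ref{prop:blowup}, except with probability $2e^{-\delta^2n/2}$, the tuple $(g_1,\dots,g_r)$ agrees with a member of $\mathcal U$ outside a set $E$ of at most $\delta n$ coordinates. That member lies in $(\cC+A[\widehat X])^r$ for some typical $X$. The set $Y=\widehat X\cup E$ has size at most $\alpha n$, and there are $c_1,\dots,c_r\in\cC$ with
\[
g_k-c_k\in\cC'\cap A[Y]\qquad\text{for all }k\in[r].
\]

By~\eqref{eq:good}, $|\cC|\le q^{n-\lfloor\alpha n\rfloor+r}$. So, except with probability $q^{2r-\lfloor\alpha n\rfloor}$, the words $g_k$ are $\F_q$-linearly independent modulo $\cC$. In that case the words $g_k-c_k$ are $\F_q$-linearly independent. Their $\F_p$-span consists of $p^r$ codewords of $\cC'$ in $A[Y]$. When $I=\F_\ell$, their $\F_\ell$-span also lies in $A[Y]$, and it has $\ell^r$ elements.
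\end{proof}

\begin{remark}[the case $\alpha=0$]\label{rem:zero}
Without erasures, the smoothed problem is as hard as the original one. Take any linear code with list size $L$, and append $\lceil\eps n\rceil$ coordinates that are identically zero. This increases the gap to capacity by $O(\eps)$. Now add $r$ random generators, with $r$ independent of $n$. With high probability, every linear functional of the coefficient vector in $\F_q^r$ appears among the appended coordinates.

Suppose that the codewords in a rectangle of side $\ell\le q/2$ use $N$ distinct coefficient vectors. Every functional takes at most $\ell$ values on these vectors. Computing the collision probability under a random functional gives $1/\ell\le1/N+1/q$, so $N\le2\ell$. The extended code thus has list size at most $2\ell L$. An exponential smoothed lower bound for $\alpha=0$ would therefore imply one for every linear code.
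\end{remark}

\end{document}
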